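\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\hL}{\widehat{\mathsf L}}
\newcommand{\hU}{\widehat{\mathsf U}}
\newcommand{\hW}{\widehat{\mathsf W}}
\newcommand{\hd}{\widehat d}
\newcommand{\Xb}{\overline X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hw}{hw}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Minimax Widths of Confidence Fields for Linear Risk Updates}
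\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How narrow can a simultaneous confidence field be when its covariance
geometry must be learned from the data?  We answer this question for linear
risk changes with Gaussian features in a separable Hilbert space.  Suppose
that there are \(n\) observations and that the ridge effective dimension is
at most \(\gamma n\).  Relative to the population ridge norm, the minimax
half-width in a given direction is asymptotically
\(\sqrt{\gamma/(1-\gamma)}\) for \(\gamma\le1/2\) and
\(1-\log(2-2\gamma)\) for \(1/2\le\gamma<1\).  It is infinite for
\(\gamma\ge1\).  Hotelling's simultaneous intervals therefore have
asymptotically minimax width exactly up to dimension \(n/2\).  Beyond that
point they are too wide, as are their ridge-regularized versions, by a factor
that diverges as \(\gamma\to1\).  The minimax width is attained by
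intersecting the ridge ellipsoids over all ridges.  This field has no tuning
parameter and has finite-sample coverage for every covariance operator.
Controlling its widths in all directions on one event costs at most a
universal factor.
\end{abstract}

\section{Introduction}

How narrow can a confidence field be when the covariance that determines its
shape is unknown?  Let \(X_1,\ldots,X_n\) be independent copies of a feature
\(X\) with mean \(\mu\) and covariance \(\Sigma\) in a real separable Hilbert
space \(\cH\).  For a loss that is affine in the parameter with slope \(X\),
an update \(h\in\cH\) changes the population risk by \(\ip\mu h\).  A
confidence field reports endpoints \(\hL(h)\le\hU(h)\), with half-width
\(\hW:=(\hU-\hL)/2\).  It protects every data-dependent choice of update on
the coverage event
\begin{equation}
\label{eq:coverage}
 \cC:=\{\hL(h)\le\ip\mu h\le\hU(h)\text{ for every }h\in\cH\}.
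\end{equation}
For \(\lambda>0\), define the population ridge norm and the ridge effective
dimension by
\[
 \|h\|_\lambda^2:=\ip h{(\Sigma+\lambda I)h},
 \qquad
 d_\lambda:=\tr\{\Sigma(\Sigma+\lambda I)^{-1}\}.
\]

For sub-Gaussian features, Song \cite[Theorem~2.8 and Corollary~2.9]{song}
constructs a field whose half-width is at most a constant multiple of
\(\|h\|_\lambda\{(d_\lambda+t)/n\}^{1/2}\), where \(t\) is logarithmic in the
inverse error probability.  The constant is not identified, and
\(d_\lambda+t\) is required to be a small fraction of \(n\).  No such
requirement arises when \(\Sigma\) is known.  For Gaussian features,
\(n\|(\Sigma+\lambda I)^{-1/2}(\Xb-\mu)\|^2\) has mean \(d_\lambda\) and
variance at most \(2d_\lambda\), so the half-width
\(\{1+o(1)\}\|h\|_\lambda(d_\lambda/n)^{1/2}\) is available whenever
\(d_\lambda\to\infty\).

We determine the cost of not knowing \(\Sigma\).  At
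\(d_\lambda=\gamma n\), the factor \(\sqrt\gamma\) must be replaced by
\begin{equation}
\label{eq:w}
 w(\gamma):=
 \begin{cases}
  \sqrt{\dfrac{\gamma}{1-\gamma}},&0<\gamma\le\frac12,\\[10pt]
  1+\log\dfrac1{2(1-\gamma)},&\frac12\le\gamma<1,\\[8pt]
  \infty,&\gamma\ge1.
 \end{cases}
\end{equation}
The first branch is the width of Hotelling's intervals in dimension
\(\gamma n\).  The second branch grows only like the logarithm of that width.
For example, at \(d_\lambda=n-\sqrt n\) the minimax factor is asymptotic to
\(\frac12\log n\), whereas Hotelling's is asymptotic to \(n^{1/4}\).

\subsection*{Contributions}

Theorem~\ref{thm:lower} and Proposition~\ref{prop:infinite} show that no
field improves on \eqref{eq:w}, whatever its center and shape.  These bounds
use only Gaussian laws, so they apply to every sub-Gaussian model that
contains those laws.  The order \((d_\lambda/n)^{1/2}\) in \cite{song} is thus
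optimal, and the sample-size requirement there cannot be weakened to
\(d_\lambda<n\).

Theorem~\ref{thm:coverage} constructs the \emph{ridge-path field} and proves
its finite-sample coverage for every Gaussian law.
Theorem~\ref{thm:width} shows that this field attains \eqref{eq:w} without
knowledge of \(\lambda\) or \(d_\lambda\).  A bound on the effective dimension
in a Hilbert space therefore gives the same minimax width, including the
leading constant, as the same bound on the ambient dimension.
Proposition~\ref{prop:one-ridge} shows that a single ridge ellipsoid cannot
attain the second branch, even with a data-dependent ridge and radius.

The exact constant concerns coverage of all directions together with the
width in an arbitrary fixed direction.  When all widths must be bounded on
one event, as they are in \cite{song}, we determine the minimax width up to a
factor of \(12\) and leave the exact constant open.  Our upper bounds are
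proved only for Gaussian features.

\subsection*{Related work}

Table~\ref{tab:related} lists the closest width guarantees.

\begin{table}[htbp]
\caption{Half-width in a fixed direction \(h\), divided by \(\|h\|_\lambda\),
at a fixed confidence level and in diverging dimension.  The constants \(c\)
and \(C\) depend on the sub-Gaussian parameter.}
\label{tab:related}
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Result&Features&Range&Width&Lower bound\\
\midrule
\(T^2\) intervals \cite{hotelling,roybose}
&Gaussian in \(\R^d\)&\(d<n\)&\(\sqrt{d/(n-d)}\)&not given\\
Cross-calibration \cite{song}
&sub-Gaussian in \(\cH\)&\(d_\lambda\le cn\)&\(C\sqrt{d_\lambda/n}\)&not given\\
\textbf{Ridge-path field}
&Gaussian in \(\cH\)&\(n-d_\lambda\to\infty\)&\(w(d_\lambda/n)\)&matching\\
\bottomrule
\end{tabular}
\end{table}

Chen et al.\ \cite{chen} study the ridge-regularized Hotelling statistic when
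dimension and sample size are proportional.  Li et al.\ \cite{li} take the
maximum of the standardized statistic over finitely many ridges in order to
gain power, and calibrate it asymptotically for covariances with bounded
spectrum.  The idea of combining ridges is theirs, and the leading term of our
radius \eqref{eq:radius} is the centering used in these papers.  We calibrate
the entire ridge path in finite samples and compute the width of the
resulting region.

Other finite-sample regions based on a regularized sample covariance appear
in \cite{issouani,ramdas}.  The Gaussian specialization in
\cite[Corollary~2.6]{song} has no sample-size condition, but its radius uses a
known bound on \(\|\Sigma\|_{\rm op}\).  Optimal widths of simultaneous
intervals for the coordinates of a mean are studied in \cite{coordinates}.
Our event \eqref{eq:coverage} concerns all linear functionals.

Our lower bound starts from the Hunt--Stein reduction \cite{bondar} for the
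triangular group.  James and Stein \cite{jamesstein} used this group to
improve on fully equivariant covariance estimators, and Eaton and Sudderth
\cite{eaton} used it for Gaussian prediction.  Hooper \cite{hooper} treats
invariant confidence sets under a volume criterion.  To our knowledge, the
minimax directional width and its transition at \(n/2\) are new.

\section{Minimax Widths for Linear Risk Changes}
\label{sec:minimax}

From now on, \(n\ge2\) and the observations have a Gaussian law
\(N(\mu,\Sigma)\) on \(\cH\).  A \emph{field} is a pair \(\hL\le\hU\) of
jointly Borel functions of the sample, an independent uniform randomizer, and
\(h\).  The values \(\hL=-\infty\) and \(\hU=+\infty\) are allowed.  The
complement of \(\cC\) is a projection of a Borel set, so \(\cC\) is
universally measurable.

\subsection{The width criterion}

\begin{definition}[Minimax half-width]
\label{def:width}
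Fix \(\alpha\in(0,1)\) and \(\lambda>0\).  For \(D>0\), let \(\cW_n(D)\) be
the infimum of the numbers \(W\) for which some field satisfies
\begin{equation}
\label{eq:criterion}
 \Pr\bigl(\cC\cap\{\hW(h)\le W\|h\|_\lambda\}\bigr)\ge1-\alpha
\end{equation}
for every \(h\in\cH\) and every Gaussian law with \(d_\lambda\le D\).  Define
\(\cW_n^{\rm all}(D)\) in the same way, with the event
\(\{\hW(h)\le W\|h\|_\lambda\text{ for every }h\in\cH\}\) in
\eqref{eq:criterion}.
\end{definition}

The field in Definition~\ref{def:width} may depend on \(\lambda\) and \(D\),
and it need not cover outside the stated class.  Asymptotic statements refer
to sequences \(D=D_n\) with
\begin{equation}
\label{eq:regime}
 \min\{D,n-D\}\longrightarrow\infty.
\end{equation}
The ratio \(D/n\) may tend to zero or one, and \(\cH\) may depend on \(n\).

\begin{theorem}[Minimax half-width]
\label{thm:main}
Suppose \(\min\{\lfloor D\rfloor,n\}\le\dim\cH\le\infty\).  Under
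\eqref{eq:regime},
\[
 \cW_n(D)=\{1+o(1)\}\,w(D/n),
\]
and \(\cW_n(D)\le\cW_n^{\rm all}(D)\le12\,w(D/n)\) for all large \(n\).  If
\(D\ge n\), then \(\cW_n(D)=\cW_n^{\rm all}(D)=\infty\).
\end{theorem}

Theorem~\ref{thm:main} is deduced in Section~\ref{subsec:width} from the
results that follow.  It is convenient to write
\(w(D/n)=\Psi\{D/(n-D)\}\), where
\[
 \Psi(U):=\sqrt U\quad(0\le U\le1),
 \qquad
 \Psi(U):=1+\log\frac{1+U}2\quad(U\ge1).
\]
The function \(\Psi\) is increasing and concave, and \(\Psi(0)=0\).  Hence
\begin{equation}
\label{eq:psi-scaling}
 \Psi(sU)\le s\Psi(U),\qquad s\ge1.
\end{equation}

\subsection{Lower bounds for arbitrary fields}

Every covariance on \(\R^d\) has \(d_\lambda<d\), so it suffices to prove
lower bounds in finite dimension.  Below the width \(w(d/n)\), the worst-case
probability in \eqref{eq:criterion} tends to zero.

\begin{theorem}[Sharp lower bound]
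\label{thm:lower}
Fix \(\epsilon\in(0,1)\), and let \(d=d_n\) be integers with
\(\min\{d,n-d\}\to\infty\).  Every sequence of fields on \(\R^d\) satisfies
\[
 \inf_{\mu,\ \Sigma\succ0,\ h}
 \Pr\bigl(\cC\cap\{\hW(h)\le(1-\epsilon)w(d/n)\|h\|_\lambda\}\bigr)
 \longrightarrow0.
\]
\end{theorem}

The following informal calculation explains the transition.  The invariance
reduction orders the standardized coordinates.  Suppose that a typical unit
direction has squared mass \(H(s)\) on the coordinates after the \(sn\)th,
where \(H(0)=1\) and \(H(\gamma)=0\).  Such directions force the half-width
\[
 \int_0^\gamma\frac{\sqrt{-\{(1-s)H(s)\}'}}{1-s}\,ds.
\]
Cauchy--Schwarz bounds this integral by \(\sqrt{\gamma/(1-\gamma)}\), with
equality for \(H(s)=(\gamma-s)/\{\gamma(1-s)^2\}\).  A tail mass must be
nonincreasing, and this function is nonincreasing exactly when
\(\gamma\le1/2\).  For larger \(\gamma\), the least favorable \(H\) equals one
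up to \(s=2\gamma-1\).  The flat part produces the logarithm in \eqref{eq:w}.

\begin{proposition}[No finite width in dimension \(n\)]
\label{prop:infinite}
For every \(n\ge2\), every field on \(\R^n\), and every \(W<\infty\),
\[
 \inf_{\mu,\ \Sigma\succ0,\ h}
 \Pr\bigl(\cC\cap\{\hW(h)\le W\|h\|_\lambda\}\bigr)=0.
\]
\end{proposition}

Both results are proved in Supplement Section~\ref{supp:lower}.

\section{The Ridge-Path Confidence Field}
\label{sec:field}

Let \(S:=\sum_{i=1}^n(X_i-\Xb)\otimes(X_i-\Xb)\) be the full-sample scatter
operator.  For \(\kappa>0\), define
\[
 \hd_\kappa:=\tr\{S(S+\kappa I)^{-1}\},\qquad
 Q_\kappa(y):=\ip y{(S+\kappa I)^{-1}y},\qquad
 G_\kappa(h):=\ip h{\kappa S(S+\kappa I)^{-1}h}.
\]
The empirical effective dimension \(\hd_\kappa\) lies in \([0,n-1)\).  Both
\(\hd_\kappa\) and \(Q_\kappa\) are nonincreasing in \(\kappa\), and
\(G_\kappa\) is nondecreasing.

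\subsection{Finite-sample coverage}

For a finite or infinite real sequence \(g\), put
\begin{equation}
\label{eq:Lambda}
 \Lambda(g):=\sup_{l\ge1}\,l^{-3/4}\Bigl|\sum_{j\le l}(g_j^2-1)\Bigr|,
\end{equation}
where \(l\) ranges over the indices of \(g\).  Let \(c_\alpha\) be the
\((1-\alpha/2)\)-quantile of \(\Lambda(g)\) for an infinite sequence of
independent standard normal variables.  Equation~\eqref{eq:HR} below gives
\(c_\alpha\le(12/\alpha)^{1/2}\).  Define the squared radius
\begin{equation}
\label{eq:radius}
 \mathsf R(x):=
 \frac{x+1+c_\alpha(x+1)^{3/4}}{\{n-x-1-c_\alpha(n-x)^{3/4}\}_+}
 \in(0,\infty],\qquad0\le x\le n-1,
\end{equation}
and intersect the corresponding ellipsoids:
\[
 \widehat K:=\{y\in\cH:Q_\kappa(y)\le\mathsf R(\hd_\kappa)
 \text{ for every }\kappa>0\}.
\]
The \emph{ridge-path field} has endpoints
\begin{equation}
\label{eq:field}
 \ip\Xb h\pm\hW^{\rm rp}(h),
 \qquad
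 \hW^{\rm rp}(h):=n^{-1/2}\sup_{y\in\widehat K}\ip yh.
\end{equation}
Rational ridges suffice to define \(\widehat K\).  By weak compactness,
\(\hW^{\rm rp}\) is the decreasing limit of the half-widths of finite
intersections, so it is Borel.

\begin{theorem}[Coverage along the entire ridge path]
\label{thm:coverage}
For every \(n\ge2\), \(\alpha\in(0,1)\), and Gaussian law on \(\cH\),
\[
 \Pr\{\sqrt n(\Xb-\mu)\in\widehat K\}\ge1-\alpha.
\]
Since \(\widehat K\) is symmetric, the field \eqref{eq:field} satisfies
\(\Pr(\cC)\ge1-\alpha\).
\end{theorem}

The proof is in Supplement Section~\ref{supp:coverage}.  No union bound over
ridges is needed, because all ridges assign monotone weights to the same
ordered Gaussian coordinates.

\subsection{Population-geometry width}
\label{subsec:width}

Along the ridge path, \(1+Q_\kappa(y)\) is at most about
\(n/(n-\hd_\kappa)\) on \(\widehat K\), while \(G_\kappa(h)\) is at most about
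\((n-\hd_\kappa)\ip h{\Sigma h}\).  The effective dimension cancels from the
product.  A deterministic inequality converts a bound on this product into a
bound on the width.

\begin{lemma}[Ridge-path inequality]
\label{lem:path}
Let \(y,h\in\cH\), \(\kappa_0>0\), and \(U,V\ge0\).  Suppose that
\(Q_{\kappa_0}(y)\le U\) and that
\begin{equation}
\label{eq:product}
 \{1+Q_\kappa(y)\}\{G_\kappa(h)+\kappa_0\|h\|^2\}\le V^2
 \qquad\text{for every }\kappa\ge\kappa_0.
\end{equation}
Then \(|\ip yh|\le V\Psi(U)\).
\end{lemma}

\begin{proof}
Put \(M:=S+\kappa_0I\).  For \(t\ge0\), define
\[
 q(t):=\ip y{(M+tI)^{-1}y},\qquad F(t):=\ip h{tM(M+tI)^{-1}h}.
\]
Then \(-q'(t)=\|(M+tI)^{-1}y\|^2\) and \(F'(t)=\|M(M+tI)^{-1}h\|^2\).  We use
the identity \(I=\int_0^\infty M(M+tI)^{-2}\,dt\), which is familiar from real
interpolation of Hilbert spaces.  For any positive weight \(a(t)\), it gives
\begin{equation}
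\label{eq:path-cs}
 |\ip yh|\le\int_0^\infty\sqrt{-q'F'}\,dt
 \le\Bigl(\int_0^\infty\frac{-q'}a\,dt\Bigr)^{1/2}
 \Bigl(\int_0^\infty aF'\,dt\Bigr)^{1/2}.
\end{equation}
Choose \(a:=\min\{1+q,A\}\), where \(A:=\max\{1,(1+U)/2\}\).  Since \(q\)
decreases from \(q(0)\le U\) to zero,
\[
 \int_0^\infty\frac{-q'}a\,dt\le\int_0^U\frac{du}{\min\{1+u,A\}}
 =\begin{cases}U,&U\le1,\\1+\log A,&U\ge1.\end{cases}
\]
For \(s\ge0\) and \(\kappa=\kappa_0+t\), we have
\(t(s+\kappa_0)/(s+\kappa)\le\kappa s/(s+\kappa)+\kappa_0\).  Hence
\(F(t)\le G_\kappa(h)+\kappa_0\|h\|^2\), and \eqref{eq:product} gives
\(aF\le V^2\).  The weight \(a\) is Lipschitz and nonincreasing, with values in
\([1,A]\), and \(F(0)=0\).  Integration by parts yields
\[
 \int_0^\infty aF'\,dt
 \le V^2+\int_0^\infty(-a')F\,dt
 \le V^2\Bigl(1+\int_0^\infty\frac{-a'}a\,dt\Bigr)
 \le V^2(1+\log A).
\]
Substitute both bounds in \eqref{eq:path-cs}, noting that \(A=1\) when
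\(U\le1\).
\end{proof}

\begin{theorem}[Width of the ridge-path field]
\label{thm:width}
Fix \(\alpha\in(0,1)\) and assume \eqref{eq:regime}.  There is a sequence
\(\delta_n\to0\), depending only on \(\alpha\) and \((D_n)\), with the
following property.  For every \(\lambda>0\) and every Gaussian law with
\(d_\lambda\le D\),
\begin{align}
 \inf_{h\in\cH}\Pr\{\hW^{\rm rp}(h)\le(1+\delta_n)w(D/n)\|h\|_\lambda\}
 &\ge1-\delta_n,
 \label{eq:fixed-width}\\
 \Pr\{\hW^{\rm rp}(h)\le12\,w(D/n)\|h\|_\lambda
 \text{ for every }h\in\cH\}&\ge1-\delta_n.
 \label{eq:all-width}
\end{align}
\end{theorem}

The proof is in Supplement Sections~\ref{supp:fixed}--\ref{supp:all}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds, apply Theorems~\ref{thm:coverage} and~\ref{thm:width}
with \(\alpha/2\) in place of \(\alpha\).  For the lower bounds, restrict the
laws and the directions to a subspace of dimension
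\(d=\min\{\lfloor D\rfloor,n\}\), and apply Theorem~\ref{thm:lower} or
Proposition~\ref{prop:infinite}.  Under \eqref{eq:regime},
\eqref{eq:psi-scaling} gives \(w(d/n)=\{1-o(1)\}w(D/n)\).
\end{proof}

On \(\R^d\), one may take \(D=d\) and let \(\lambda\downarrow0\) in
Theorem~\ref{thm:width}, because the field does not depend on \(\lambda\).
Thus \(w(d/n)\) is also the asymptotic minimax half-width in the classical
problem, where width is measured in units of \(\ip h{\Sigma h}^{1/2}\).

\subsection{Comparison with a single ellipsoid}

The next result covers Hotelling's intervals and all their ridge-regularized
versions.  It is proved in Supplement Section~\ref{supp:one-ridge}.

\begin{proposition}[One ridge does not suffice]
\label{prop:one-ridge}
Assume \eqref{eq:regime} and \(\dim\cH\ge\lfloor D\rfloor\).  Consider fields
with endpoints
\[
 \ip\Xb h\pm\widehat r\,\{\ip h{(S+\widehat\kappa I)h}/n\}^{1/2},
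\]
where \(\widehat r,\widehat\kappa\in[0,\infty)\) are arbitrary statistics that
do not depend on \(h\).  If such fields satisfy \eqref{eq:criterion} with
\(W=W_n\), for every \(h\) and every Gaussian law with \(d_\lambda\le D\), then
\(W_n\ge\{1-o(1)\}\sqrt{D/(n-D)}\).
\end{proposition}

\noindent\textit{Ellipsoids shaped by a pilot fold.}
The ellipsoid in \cite[Theorem~2.8]{song} is centered at \(\Xb\) and has shape
\(\widehat\Sigma_A+\lambda I\), where \(\widehat\Sigma_A\) is the sample
covariance of \(n/2\) observations.  For \(D\ge n/2\), no choice of radius
makes it satisfy \eqref{eq:criterion} with a finite \(W\).  To see this, take
\(X_i=\sqrt\tau\,\varepsilon_i\) with \(\varepsilon_i\) standard normal in
\(\R^{n/2}\).  The kernel of \(\widehat\Sigma_A\) in \(\R^{n/2}\) contains a
unit vector \(e\) that is independent of \(\overline\varepsilon\) and does not
depend on \(\tau\).  Coverage forces the squared radius to be at least
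\(\tau\ip e{\overline\varepsilon}^2/\lambda\), which diverges as
\(\tau\to\infty\).  For fixed nonzero \(h\in\R^{n/2}\), the ratio
\(\ip h{(\widehat\Sigma_A+\lambda I)h}/\|h\|_\lambda^2\) has a positive limit
almost surely, so the relative half-width diverges as well.  The minimax
value at \(D=n/2\) is asymptotic to one.

\clearpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\numberwithin{equation}{section}

\section*{Guide to the Supplement}

\begin{center}\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.32\textwidth}
 >{\raggedright\arraybackslash}p{.62\textwidth}@{}}
\toprule
Result&Location and method\\
\midrule
Theorem~\ref{thm:lower}; Proposition~\ref{prop:infinite}&
Section~\ref{supp:lower}: triangular invariance, least favorable directions,
and Gaussian concentration.\\
Theorems~\ref{thm:coverage} and~\ref{thm:width}&
Section~\ref{supp:upper}: monotone weights, the empirical effective
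dimension, and a dyadic sequence of ridges.\\
Proposition~\ref{prop:one-ridge}&
Section~\ref{supp:one-ridge}: a covariance with two separated scales.\\
\bottomrule
\end{tabular}
\end{center}

We use Gaussian concentration in the following form \cite{ledoux}.  If \(g\)
is a standard normal vector and \(f\) is one-Lipschitz, then each tail of
\(f(g)-\E f(g)\) beyond \(r\) has probability at most \(e^{-r^2/2}\).  Take
\(f\) to be the distance to a set.  It follows that for every \(p>0\) there is
an \(r(p)\), independent of the dimension, such that the closed
\(r(p)\)-neighborhood of any set of Gaussian measure at least \(p\) has measure
at least \(4/5\).

\section{Lower Bounds}
\label{supp:lower}

In this section \(\cH=\R^d\).  Say that a field has \emph{property
\((W,p)\)} if
\[
 \Pr\bigl(\cC\cap\{\hW(h)\le W\|h\|_\lambda\}\bigr)\ge p
 \qquad\text{for all }\mu,\ \Sigma\succ0,\ h.
\]
Apply such a field to \(sX_1,\ldots,sX_n\) and divide its endpoints by
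\(s>0\).  The result has property \((W,p)\) for the ridge \(\lambda/s^2\).
Once \(\eta>0\) and a compact family of nonsingular covariances have been
fixed, we may therefore assume that, on this family,
\begin{equation}
\label{eq:no-ridge}
 \|h\|_\lambda\le(1+\eta)\ip h{\Sigma h}^{1/2}\qquad\text{for every }h.
\end{equation}
For \(K\subset\R^d\), write
\(\hw_K(\xi):=\frac12\sup_{y,y'\in K}\ip\xi{y-y'}\).  A field determines the
closed convex set
\[
 \widehat C:=\{\nu:\hL(h)\le\ip\nu h\le\hU(h)\text{ for every }h\}.
\]
We have \(\cC=\{\mu\in\widehat C\}\) and \(\hw_{\widehat C}\le\hW\).

\subsection{Reduction to a deterministic set}

For \(d<n\), let \(T\) be a lower triangular \(d\times d\) matrix with
independent entries, where \(T_{jj}>0\), \(T_{jj}^2\sim\chi^2_{n-j}\), and
\(T_{ij}\sim N(0,1)\) for \(i>j\).  Let \(Z\sim N(0,I_d)\) be independent of
\(T\).

\begin{lemma}[Triangular reduction]
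\label{lem:reduction}
Suppose that a field has property \((W,p)\), and let \(u\) be a random vector
independent of \((T,Z)\).  For every \(\eta>0\), there is a deterministic closed
set \(K\subset\R^d\) such that
\[
 \Pr\bigl\{T^{-1}Z\in K,\
 \hw_K(T^\top u)\le(1+\eta)W\sqrt n\,\|u\|\bigr\}\ge p-\eta.
\]
\end{lemma}

\begin{proof}
Let \(\mathbb G\) be the group of pairs \((\mu,L)\), where \(L\) is lower
triangular with positive diagonal, under the product
\((\mu,L)(\mu',L')=(\mu+L\mu',LL')\).  Identify \(\theta=(\mu,L)\) with the law
\(N(\mu,LL^\top)\).  By Bartlett's decomposition \cite[Chapter~3]{muirhead}, a
standard Gaussian \((n-1)\times d\) matrix equals \(OT^\top\), where \(O\) has
orthonormal columns and is independent of \(T\).  After a fixed orthogonal
transformation of the observation indices, the sample therefore consists of
\(\sqrt n\,\Xb=\sqrt n\,\mu+LZ\) and the matrix \(O(LT)^\top\).  It is thus a
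function of \(O\) and
\[
 x:=(\Xb,LT)=\theta\omega,
 \qquad\omega:=(Z/\sqrt n,T)\in\mathbb G.
\]

Choose a compact \(F\subset\mathbb G\) with \(\Pr(\omega\notin F)\le\eta/4\).
The group \(\mathbb G\) is solvable and hence amenable, so it satisfies
Reiter's condition \cite{bondar}.  That is, there is a compactly supported
random element \(\theta\) such that, for each fixed \(\omega_0\in F\), the laws
of \(\theta\omega_0\) and \(\theta\) are within \(\eta/4\) in total variation.
Use this \(\theta\) as a prior, independently of all other variables, and
arrange \eqref{eq:no-ridge} on its support.

The direction \(h=L^{-\top}u\) has \(\ip h{\Sigma h}=\|u\|^2\).  Apply property
\((W,p)\) conditionally on \((\theta,u)\).  The event
\[
 \mathcal E:=\{\mu\in\widehat C,\ \hW(L^{-\top}u)\le(1+\eta)W\|u\|\}
\]
then has probability at least \(p\).  Since \(\theta=x\omega^{-1}\), this event
is determined by \(x,\omega,O,u\), and the randomizer.  The joint law of
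\((x,\omega)\) is within \(\eta/2\) in total variation of the product of the
prior and the law of \(\omega\).  Under that product law, \(\mathcal E\) has
probability at least \(p-\eta/2\).  We can therefore fix \(x\), \(O\), and the
randomizer so that \(\mathcal E\) has probability at least \(p-\eta\) over
\((\omega,u)\).

The set \(K:=\sqrt n\,(LT)^{-1}(\Xb-\widehat C)\) is now deterministic.  We
have \(\mu\in\widehat C\) if and only if \(T^{-1}Z\in K\).  Moreover,
\[
 \hw_K(T^\top u)=\sqrt n\,\hw_{\widehat C}(L^{-\top}u)
 \le\sqrt n\,\hW(L^{-\top}u).
\]
Thus \(\mathcal E\) is contained in the event of the lemma.
\end{proof}

\subsection{Least favorable directions}

Put \(k:=n-d\), \(b:=\min\{d,k\}\), and \(x_*:=k+b=\min\{n,2k\}\), and assume
\(b\to\infty\).  Define
\[
 H(x):=\frac{x_*^2(x-k)}{bx^2}\quad(k\le x\le x_*),
 \qquad H(x):=1\quad(x_*\le x\le n).
\]
For \(1\le j\le d\), set
\[
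 p_j:=H(n-j+1)-H(n-j),\qquad
 f_j:=(n-j)p_j+H(n-j),\qquad
 c_j:=\frac{\sqrt{f_j}}{n-j}.
\]
Since \(H(k)=0\) and \(H(n)=1\), we have \(\sum_jp_j=1\) and
\(\sum_{i>j}p_i=H(n-j)\).

\begin{lemma}[Value of the direction profile]
\label{lem:profile}
With \(w=w(d/n)\),
\[
 0\le p_j\le\frac4b,\qquad \min_jf_j\ge1-o(1),\qquad
 \sum_jc_j=\{1+o(1)\}w,\qquad \max_jc_j=o(w).
\]
\end{lemma}

\begin{proof}
On \([k,x_*]\), the derivative \(H'(x)=x_*^2(2k-x)/(bx^3)\) lies in
\([0,4/b]\).  This proves the first claim.  The function
\(f(x):=\{xH(x)\}'\) equals \(x_*^2k/(bx^2)\) before \(x_*\) and one after
\(x_*\).  Its left limit at \(x_*\) is \(k/b\ge1\), with equality if \(x_*<n\).
Thus \(f\) is continuous and nonincreasing, \(f\ge1\), and
\(|(\log f)'|\le2/k\).  Also
\[
 \int_{n-j}^{n-j+1}f(x)\,dx=f_j+p_j,\qquad 0\le p_j\le f_j/k.
\]
Hence \(f_j=\{1+O(1/k)\}f(x)\), uniformly in \(j\) and
\(x\in[n-j,n-j+1]\).  This gives the second claim.  It also shows that
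\(\sum_jc_j\) is \(1+O(1/k)\) times
\[
 \int_k^n\frac{\sqrt{f(x)}}x\,dx=\sqrt{\frac bk}+\log\frac n{x_*}=w.
\]
Finally, \(\max_jc_j\le\{1+o(1)\}\sqrt{f(k)}/k\), and
\(\sqrt{f(k)}/k\le2/\sqrt{bk}\le2w/b\).
\end{proof}

Take \(u_j:=\sqrt{p_j}\,\zeta_j\), where \(\zeta\sim N(0,I_d)\) is independent
of \((T,Z)\).  Since \(\sum_jp_j^2\le4/b\), Kolmogorov's inequality gives
\begin{equation}
\label{eq:u-tails}
 \max_{0\le j\le d}\Bigl|\sum_{i>j}u_i^2-H(n-j)\Bigr|\longrightarrow0
 \quad\text{in probability}.
\end{equation}
In particular, \(\|u\|\to1\) in probability.

\begin{lemma}[Gaussian representations]
\label{lem:representations}
The two marginal laws can be represented as
\[
 T^{-1}Z\overset d=\Bigl(a_jg_j\frac{\sqrt n}{n-j}\Bigr)_{j\le d},
 \qquad
 T^\top u\overset d=\bigl(a_j'g_j'\sqrt{f_j}\bigr)_{j\le d}.
\]
Here \(g\) and \(g'\) are standard normal vectors.  The random multipliers,
which may depend on these vectors, satisfy \(\max_j|a_j-1|\to0\) and
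\(\max_j|a_j'-1|\to0\) in probability.
\end{lemma}

\begin{proof}
The vector \(y=T^{-1}Z\) satisfies
\(y_j=(Z_j-\sum_{l<j}T_{jl}y_l)/T_{jj}\).  Conditioning on the earlier rows
shows that the variables \(t_j:=y_j(1+\sum_{l<j}y_l^2)^{-1/2}\) are
independent.  Each \(t_j\) is distributed as a standard normal variable divided
by an independent \(\chi_{n-j}\) variable.

Let \(g_1,\ldots,g_n\) be independent standard normal variables, and put
\(\rho_j:=(\sum_{l>j}g_l^2)^{1/2}\).  The direction of \((g_l)_{l>j}\) is
independent of \((g_1,\ldots,g_j,\rho_j)\).  The ratios \(g_j/\rho_j\),
\(j\le d\), are therefore independent, and we may take \(t_j=g_j/\rho_j\).
Then
\[
 1+\sum_{l<j}y_l^2=\prod_{l<j}(1+t_l^2)=\frac{\rho_0^2}{\rho_{j-1}^2},
 \qquad
 y_j=\frac{g_j\rho_0}{\rho_{j-1}\rho_j}.
\]
For fixed \(\delta>0\), the sum
\(\sum_{l\ge k}\Pr(|\chi_l^2/l-1|>\delta)\) tends to zero.  Thus
\(\max_{0\le j\le d}|\rho_j^2/(n-j)-1|\to0\) in probability, which proves the
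first representation.  The same bound gives
\(\max_j|T_{jj}^2/(n-j)-1|\to0\) in probability.

The \(j\)th coordinate of \(T^\top u\) is
\(\xi_j=T_{jj}u_j+\sum_{i>j}T_{ij}u_i\).  Let \(\mathcal F_j\) be generated by
the diagonal of \(T\), the columns of \(T\) with index greater than \(j\), and
\((\zeta_i)_{i>j}\).  Given \(\mathcal F_j\), the variable \(\xi_j\) is centered
normal with variance
\[
 s_j^2:=T_{jj}^2p_j+\sum_{i>j}u_i^2,
\]
which is positive almost surely because \(f_j>0\).  The variables
\(\xi_i/s_i\), \(i>j\), are \(\mathcal F_j\)-measurable.  Hence the
\(g_j':=\xi_j/s_j\) are independent standard normal variables.  The bound on
the diagonal of \(T\), \eqref{eq:u-tails}, and \(\min_jf_j\ge1-o(1)\) give
\(\max_j|s_j^2/f_j-1|\to0\) in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write \(w=w(d/n)\).  Suppose that, along a subsequence, there are fields with
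property \(((1-\epsilon)w,p)\) for a fixed \(p>0\).  Apply
Lemma~\ref{lem:reduction} with \(\eta=\min\{p,\epsilon\}/4\), and define the
closed set
\[
 B:=\{\xi:\hw_K(\xi)\le(1-\epsilon/2)w\sqrt n\}.
\]
Since \(\|u\|\to1\) in probability, both \(\Pr(T^{-1}Z\in K)\) and
\(\Pr(T^\top u\in B)\) are at least \(3p/4-o(1)\).

Choose \(\delta=\delta_n\to0\) so slowly that all multipliers in
Lemma~\ref{lem:representations} lie in \([1-\delta,1+\delta]\) with probability
tending to one.  Define the closed sets
\begin{align*}
 A_1&:=\bigl\{g:\bigl(a_jg_j\sqrt n/(n-j)\bigr)_j\in K
 \text{ for some }a\in[1-\delta,1+\delta]^d\bigr\},\\
 A_2&:=\bigl\{g:\bigl(a_jg_j\sqrt{f_j}\bigr)_j\in B
 \text{ for some }a\in[1-\delta,1+\delta]^d\bigr\}.
\end{align*}
Eventually each of \(A_1\), \(-A_1\), and \(A_2\) has standard Gaussian measure
at least \(p/2\).  With \(r=r(p/2)\), the intersection of their closed
\(r\)-neighborhoods has measure at least \(2/5\).

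Put \(\ip v{v'}_c:=\sum_jc_jv_jv_j'\).  By Lemma~\ref{lem:profile}, for a
standard normal \(g\) the variable \(\|g\|_c^2\) has mean \(\{1+o(1)\}w\) and
variance \(2\sum_jc_j^2=o(w^2)\).  The intersection therefore contains a point
\(g\) with \(\|g\|_c^2=\{1+o(1)\}w\).  By the definitions of the three sets,
there are \(y,y'\in K\) and \(\xi\in B\) of the form
\[
 y_j=v_j\frac{\sqrt n}{n-j},\qquad
 y_j'=-v_j'\frac{\sqrt n}{n-j},\qquad
 \xi_j=v_j''\sqrt{f_j},
\]
where the \(\|\cdot\|_c\)-distance of each of \(v,v',v''\) from \(g\) is at most
\[
 \delta\|g\|_c+(1+\delta)r\max_j\sqrt{c_j}=o(\sqrt w).
\]
Consequently,
\[
 \frac{\hw_K(\xi)}{\sqrt n}\ge\frac{\ip\xi{y-y'}}{2\sqrt n}
 =\Bigl\langle v'',\frac{v+v'}2\Bigr\rangle_c=\{1+o(1)\}w.
\]
This contradicts \(\xi\in B\) for large \(n\).
\end{proof}

\subsection{Dimension equal to the sample size}

\begin{proof}[Proof of Proposition~\ref{prop:infinite}]
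Suppose that a field on \(\R^n\) has property \((W,p)\), where we may take
\(W>0\).  Consider \(X=(X',X'')\) with
\[
 X'\sim N(0,I_{n-1}),\qquad X''=\beta_0+\ip\beta{X'}+\tau\varepsilon,
\]
where \(\varepsilon\) is an independent standard normal variable.  Then
\(\mu=(0,\beta_0)\), and \(h=(-\beta,1)\) satisfies
\(\ip h{\Sigma h}=\tau^2\).  Draw \(\tau\) uniformly from
\(\{2,2^2,\ldots,2^J\}\), and independently draw
\(\vartheta=(\beta_0,\beta)\) uniformly from \([-M,M]^n\).  Arrange
\eqref{eq:no-ridge} with \(\eta=1\).

Let \(\mathbf X\) be the \(n\times n\) matrix with rows \((1,X_i')\), which is
invertible almost surely.  The sample is equivalent to
\((\mathbf X,\widehat\vartheta)\), where
\(\widehat\vartheta=\vartheta+\tau\mathbf X^{-1}\boldsymbol\varepsilon\) and
\(\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}\).  As \(M\to\infty\), the
law of \((\widehat\vartheta,\mathbf X,\tau,\boldsymbol\varepsilon)\) is within
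\(o(1)\) in total variation of the law under which \(\widehat\vartheta\) is
uniform on the cube and independent of the other variables.

Work under the latter law, with
\(\vartheta=\widehat\vartheta-\tau\mathbf X^{-1}\boldsymbol\varepsilon\), and
condition on the sample and the randomizer.  The interval
\(\mathcal I:=\{s:(0,s)\in\widehat C\}\) is then fixed; let \(l\) be its
length.  The variable \(\tau\) remains uniform.  Given \(\tau\), the intercept
\(\beta_0\) is normal with variance at least \(\tau^2/n\), because the entries
in the first row of \(\mathbf X^{-1}\) sum to one.

Coverage and the width bound imply \(\beta_0\in\mathcal I\) and
\(l\le2\hW(h)\le4W\tau\).  The conditional probability of these two relations
is at most
\[
 \frac1J\sum_{j\le J:\ l\le4W2^j}\sqrt n\,l\,2^{-j}\le\frac{8W\sqrt n}J.
\]
Letting \(M\to\infty\) and then \(J\to\infty\) gives \(p=0\).
\end{proof}

\section{Coverage and Width of the Ridge-Path Field}
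\label{supp:upper}

Put \(m:=n-1\) and \(N_\kappa:=n-\hd_\kappa\).  An orthogonal transformation
of the observation indices gives \(S=\sum_{i\le m}Y_i\otimes Y_i\), where
\(Y_1,\ldots,Y_m\) and \(Y_n:=\sqrt n(\Xb-\mu)\) are independent
\(N(0,\Sigma)\) elements.  Define \(Y:\cH\to\R^m\) by
\(Yh:=(\ip{Y_i}h)_{i\le m}\), and put \(\Gamma:=YY^*\).  Then \(S=Y^*Y\), and
\begin{equation}
\label{eq:dual}
 \hd_\kappa=\tr\{\Gamma(\Gamma+\kappa I)^{-1}\},\qquad
 G_\kappa(h)=(Yh)^\top\kappa(\Gamma+\kappa I)^{-1}Yh.
\end{equation}
Let \((\sigma_j,e_j)\) be the eigenpairs of \(\Sigma\) with positive
eigenvalues, in nonincreasing order.  The vectors
\(\xi_j:=Ye_j/\sqrt{\sigma_j}\) are independent and standard normal in
\(\R^m\).  Write \(\pi_j:=\sigma_j/(\sigma_j+\lambda)\), so that
\(\sum_j\pi_j=d_\lambda\).

\subsection{Monotone weights and coverage}
\label{supp:coverage}

The H\'ajek--R\'enyi inequality \cite{hajek} states that, for independent
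centered variables \(V_j\) and nonincreasing positive weights \(\beta_l\),
\[
 \Pr\Bigl\{\sup_l\beta_l\Bigl|\sum_{j\le l}V_j\Bigr|>t\Bigr\}
 \le t^{-2}\sum_l\beta_l^2\E V_l^2.
\]
Since \(2\sum_ll^{-3/2}<6\), a standard normal sequence of any length
satisfies
\begin{equation}
\label{eq:HR}
 \Pr\{\Lambda(g)>t\}\le6/t^2,\qquad \E\Lambda(g)\le2\sqrt6<5.
\end{equation}

\begin{lemma}[Monotone weights]
\label{lem:monotone}
If \(g\in\R^L\), \(1\ge a_1\ge\cdots\ge a_L\ge0\), and \(s=\sum_ja_j\), then
\(|\sum_ja_jg_j^2-s|\le\Lambda(g)s^{3/4}\).
\end{lemma}

\begin{proof}
Put \(a_{L+1}=0\) and \(q_l=a_l-a_{l+1}\ge0\).  Then \(\sum_lq_l\le1\) and
\(\sum_llq_l=s\).  Summation by parts bounds the left side by
\(\Lambda(g)\sum_lq_ll^{3/4}\).  Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Let \(\Gamma^+:=(\ip{Y_i}{Y_j})_{i,j\le n}\), with eigenvalues
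\(\gamma_1\ge\cdots\ge\gamma_n\).  The Schur complement formula gives
\[
 [\kappa(\Gamma^++\kappa I)^{-1}]_{nn}=\frac1{1+Q_\kappa(Y_n)}.
\]
Thus \(Q_\kappa(Y_n)\) and \(\hd_\kappa\) are both functions of \(\Gamma^+\).
The law of \(\Gamma^+\) is invariant under orthogonal conjugation.  We may
therefore realize \(\Gamma^+\) with a Haar-distributed matrix of eigenvectors,
whose last row is \(g/\|g\|\) for a standard normal \(g\in\R^n\).  With
\(a_j:=\gamma_j/(\gamma_j+\kappa)\), it follows that, for every \(\kappa>0\),
\[
 Q_\kappa(Y_n)=\frac{\sum_ja_jg_j^2}{\sum_j(1-a_j)g_j^2}.
\]
Since \(\Gamma\) is a principal submatrix of \(\Gamma^+\), interlacing gives
\(\hd_\kappa\le\sum_ja_j\le\hd_\kappa+1\).

With probability at least \(1-\alpha\), both \(\Lambda(g_1,\ldots,g_n)\) and
\(\Lambda(g_n,\ldots,g_1)\) are at most \(c_\alpha\).  This event does not
involve \(\kappa\).  On it, Lemma~\ref{lem:monotone} shows that the numerator
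is at most \(\hd_\kappa+1+c_\alpha(\hd_\kappa+1)^{3/4}\) and that the
denominator is at least \(N_\kappa-1-c_\alpha N_\kappa^{3/4}\).  Hence
\(Q_\kappa(Y_n)\le\mathsf R(\hd_\kappa)\) for every \(\kappa>0\).
\end{proof}

\subsection{The sharp width in one direction}
\label{supp:fixed}

For \(h\) with \(\ip h{\Sigma h}>0\), let \(\Pi_h\) be the orthogonal
projection onto \((\Sigma h)^\perp\).  Put
\(\Gamma_h:=Y\Pi_hY^*\) and \(\xi_h:=Yh/\ip h{\Sigma h}^{1/2}\).

\begin{lemma}[One direction along the ridge path]
\label{lem:direction}
There is a random variable \(\Lambda_h\ge0\), satisfying the bounds in
\eqref{eq:HR}, such that simultaneously for every \(\kappa>0\),
\[
 \frac{G_\kappa(h)}{\ip h{\Sigma h}}
 \le\xi_h^\top\kappa(\Gamma_h+\kappa I)^{-1}\xi_h
 \le N_\kappa+\Lambda_hN_\kappa^{3/4}.
\]
\end{lemma}

\begin{proof}
The matrix \(\Gamma-\Gamma_h\) is positive semidefinite and has rank at most
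one.  The same is then true of
\(\kappa(\Gamma_h+\kappa I)^{-1}-\kappa(\Gamma+\kappa I)^{-1}\), whose norm is
at most one.  With \eqref{eq:dual}, this proves the first inequality and
\[
 \tr\{\kappa(\Gamma_h+\kappa I)^{-1}\}\le m-\hd_\kappa+1=N_\kappa.
\]
Since \(\Pi_h\Sigma h=0\), the standard normal vector \(\xi_h\) is independent
of \(Y\Pi_h\), and hence of \(\Gamma_h\).  Let \(g\) be its coordinate vector in
an eigenbasis of \(\Gamma_h\), ordered by increasing eigenvalue.  Then \(g\) is
standard normal and does not depend on \(\kappa\).  Set
\(\Lambda_h:=\Lambda(g)\) and apply Lemma~\ref{lem:monotone}.
\end{proof}

If \(\ip h{\Sigma h}=0\), then almost surely \(G_\kappa(h)=0\) for every
\(\kappa\), and we set \(\Lambda_h=0\).  The next lemma is a one-sided,
finite-sample form of the Marchenko--Pastur fixed-point relation \cite{mp}.

\begin{lemma}[Empirical effective dimension]
\label{lem:dimension}
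Suppose \(d_\lambda\le D<n\), and put \(k:=n-D\).  Then
\[
 \E(\hd_{k\lambda}-D)_+\le5k^{-1/4}\min\{D,k\}.
\]
\end{lemma}

\begin{proof}
Let \(\kappa=k\lambda\) and
\(R_j:=\xi_j^\top(\Gamma_{e_j}+\kappa I)^{-1}\xi_j\).  We have
\(\Gamma=\sum_j\sigma_j\xi_j\xi_j^\top\) and
\(\Gamma_{e_j}=\Gamma-\sigma_j\xi_j\xi_j^\top\).  Use the Sherman--Morrison
formula, and bound each concave summand by its tangent at \(R_j=1/\lambda\):
\[
 \hd_\kappa=\sum_j\frac{\sigma_jR_j}{1+\sigma_jR_j}
 \le d_\lambda+\sum_jv_j(\lambda R_j-1),
 \qquad v_j:=\pi_j(1-\pi_j).
\]
Put \(v:=\sum_jv_j\le D\) and \(\Delta:=\hd_\kappa-D=k-N_\kappa\).  On
\(\{\Delta>0\}\), we have \(N_\kappa<k\), so Lemma~\ref{lem:direction} gives
\[
 \lambda R_j-1=\frac{\kappa R_j-k}k
 \le\frac{\Lambda_{e_j}k^{3/4}-\Delta}k.
\]
It follows that \((k+v)\Delta_+\le k^{3/4}\sum_jv_j\Lambda_{e_j}\).  Take
expectations and use \(v/(k+v)\le\min\{D,k\}/k\).
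\end{proof}

In the rest of this section, \(k:=n-D\) and \(\kappa_0:=k\lambda\).  Every
\(o(1)\) term is deterministic and depends only on \(\alpha\) and \((D_n)\).

\begin{proof}[Proof of \eqref{eq:fixed-width}]
By Lemma~\ref{lem:dimension} and Markov's inequality,
\begin{equation}
\label{eq:dimension-event}
 \hd_{\kappa_0}\le D+k^{-1/8}\min\{D,k\}
\end{equation}
with probability at least \(1-5k^{-1/8}\).  On this event,
\(\hd_\kappa\le\{1+o(1)\}D\) and \(N_\kappa\ge\{1-o(1)\}k\) for every
\(\kappa\ge\kappa_0\).  At \(x=\hd_\kappa\), the denominator in
\eqref{eq:radius} is then at least \(\{1-o(1)\}N_\kappa\).  The numerator is at
most \(\{1+o(1)\}D\), and the sum of the two is at most
\(n+c_\alpha n^{3/4}\).  Therefore every \(y\in\widehat K\) satisfies
\begin{equation}
\label{eq:Q-bounds}
 Q_{\kappa_0}(y)\le\{1+o(1)\}\frac Dk,
 \qquad
 1+Q_\kappa(y)\le\{1+o(1)\}\frac n{N_\kappa}\quad(\kappa\ge\kappa_0).
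\end{equation}

By \eqref{eq:HR}, \(\Lambda_h\le k^{1/8}\) with probability at least
\(1-6k^{-1/4}\).  When this also holds, Lemma~\ref{lem:direction} and
\(\kappa_0\le\{1+o(1)\}N_\kappa\lambda\) give
\[
 G_\kappa(h)+\kappa_0\|h\|^2\le\{1+o(1)\}N_\kappa\|h\|_\lambda^2,
 \qquad\kappa\ge\kappa_0.
\]
Lemma~\ref{lem:path} now applies to every \(y\in\widehat K\), with
\(U=\{1+o(1)\}D/k\) and \(V^2=\{1+o(1)\}n\|h\|_\lambda^2\).  Divide by
\(\sqrt n\) and use \eqref{eq:psi-scaling}.
\end{proof}

\subsection{Widths in all directions}
\label{supp:all}

For deterministic matrices \(A,A'\) and a standard Gaussian matrix \(\Xi\), the
Chevet--Gordon inequality \cite[Proposition~10.1]{hmt} states that
\[
 \E\|A\Xi A'\|_{\rm op}
 \le\|A\|_{\rm HS}\|A'\|_{\rm op}+\|A\|_{\rm op}\|A'\|_{\rm HS}.
\]
If \(A\) and \(A'\) are contractions, Gaussian concentration gives
\begin{equation}
\label{eq:chevet}
 \Pr\{\|A\Xi A'\|_{\rm op}>\|A\|_{\rm HS}+\|A'\|_{\rm HS}+r\}\le e^{-r^2/2}.
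\end{equation}
For diagonal \(A'\), monotone limits extend \eqref{eq:chevet} to countably
many columns.

\begin{lemma}[All directions at one ridge]
\label{lem:all}
Suppose \(d_\lambda\le n\), \(8\le l<n\), and \(t\ge\lambda\).  Assume that
\(t\le2\lambda\) or \(d_t=n-l\).  With probability at least \(1-5/l\),
\[
 G_{lt}(h)\le60\,l\,\|h\|_\lambda^2\qquad\text{for every }h\in\cH.
\]
\end{lemma}

\begin{proof}
Put \(\kappa=lt\).  The bound \(G_\kappa(h)\le\kappa\|h\|^2\) settles the case
\(t\le2\lambda\).  Otherwise,
\[
 l\ge d_\lambda-d_t=\sum_j\pi_j\frac{t-\lambda}{\sigma_j+t}
 \ge\frac12\sum_j\pi_j\frac t{\sigma_j+t}.
\]
Let \(J_0\) be the number of eigenvalues \(\sigma_j\ge t\).  For \(j\le J_0\),
we have \(\pi_j\ge2/3\) and \(t/(\sigma_j+t)\ge t/(2\sigma_j)\).  For
\(j>J_0\), we have \(t/(\sigma_j+t)\ge1/2\).  Consequently,
\begin{equation}
\label{eq:spectrum}
 \sum_{j\le J_0}\frac t{\sigma_j}\le6l,\qquad
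 \sum_{j>J_0}\pi_j\le4l,\qquad
 J_0\ge d_\lambda-4l\ge n-5l.
\end{equation}

Set \(J:=\min\{J_0,\lfloor n-l\rfloor\}\) and \(\nu:=n-J\), so that
\(l\le\nu\le5l\).  Let \(E\) be the \(m\times J\) matrix with columns
\(\sqrt{\sigma_j}\xi_j\), \(j\le J\), and put
\(B:=\kappa(EE^\top+\kappa I)^{-1}\).  Then
\[
 \kappa(\Gamma+\kappa I)^{-1}\preceq B\preceq I,\qquad
 \tr B\le m-J+\kappa\tr\{(E^\top E)^{-1}\},
\]
where the last trace is zero if \(J=0\).  The \(j\)th diagonal entry of
\((E^\top E)^{-1}\) has the law of \(1/(\sigma_j\chi_\nu^2)\).  Its mean is
\(1/\{\sigma_j(\nu-2)\}\), and its standard deviation is
\(\{2/(\nu-4)\}^{1/2}\le2/\sqrt l\) times its mean.  By \eqref{eq:spectrum} and
Minkowski's inequality, \(\kappa\tr\{(E^\top E)^{-1}\}\) has mean at most
\(8l\) and standard deviation at most \(16\sqrt l\).  Chebyshev's inequality
gives \(\tr B\le21l\) with probability at least \(1-4/l\).

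The matrix \(\Xi\) with columns \(\xi_j\), \(j>J_0\), is independent of \(B\).
Given \(B\) with \(\tr B\le21l\), \eqref{eq:chevet} and \eqref{eq:spectrum} give
\[
 \bigl\|B^{1/2}\Xi\diag(\sqrt{\pi_j})_{j>J_0}\bigr\|_{\rm op}
 \le(\sqrt{21}+3)\sqrt l\le\sqrt{59\,l}
\]
outside an event of probability \(e^{-l/2}\le1/l\).

Write \(h=h_1+h_2\), where \(h_1\) is the projection onto the span of
\(e_1,\ldots,e_{J_0}\).  Then
\(G_\kappa(h_1)\le\kappa\|h_1\|^2\le l\|h_1\|_\lambda^2\).  By
\eqref{eq:dual},
\(G_\kappa(h_2)\le\|B^{1/2}Yh_2\|^2\le59\,l\|h_2\|_\lambda^2\).  Since
\(G_\kappa^{1/2}\) is a seminorm and
\(\|h\|_\lambda^2=\|h_1\|_\lambda^2+\|h_2\|_\lambda^2\), Cauchy--Schwarz
completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:all-width}]
Put \(k_i:=2^ik\) for \(0\le i\le i_*\), where \(i_*\) is the largest index with
\(k_{i_*}<n\).  Define
\[
 \lambda_i:=\min\{t\ge\lambda:d_t\le n-k_i\},\qquad\kappa_i:=k_i\lambda_i.
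\]
The minimum exists because \(d_t\) is continuous and decreases to zero.  We
have \(\lambda_0=\lambda\), the ridges \(\kappa_i\) increase, and for each \(i\)
either \(\lambda_i=\lambda\) or \(d_{\lambda_i}=n-k_i\).

With probability \(1-o(1)\), \eqref{eq:dimension-event} holds together with the
following bounds, for all \(i\) and all \(h\):
\[
 N_{\kappa_i}\ge(1-k_i^{-1/8})k_i,\qquad
 G_{\kappa_i}(h)\le60k_i\|h\|_\lambda^2,\qquad
 \ip h{Sh}\le9n\|h\|_\lambda^2.
\]
Indeed, Lemma~\ref{lem:dimension}, applied with \((\lambda_i,n-k_i)\) in place
of \((\lambda,D)\), bounds the failure probability of the first inequality by
\(5k_i^{-1/8}\).  Lemma~\ref{lem:all} bounds that of the second by \(5/k_i\).
These probabilities sum to \(O(k^{-1/8})\).  The third inequality is
\eqref{eq:chevet} with \(A=I_m\), \(A'=\diag(\sqrt{\pi_j})\), and \(r=\sqrt n\).

For \(\kappa\ge\kappa_0\), let \(i\) be the largest index with
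\(\kappa_i\le\kappa\).  Then \(N_\kappa\ge\{1-o(1)\}k_i\).  If \(i<i_*\), then
\(G_\kappa(h)\le G_{\kappa_{i+1}}(h)\le120k_i\|h\|_\lambda^2\).  If \(i=i_*\),
then \(G_\kappa(h)\le\ip h{Sh}\le18k_i\|h\|_\lambda^2\).  In both cases,
\(\kappa_0\|h\|^2\le k_i\|h\|_\lambda^2\).  By \eqref{eq:Q-bounds},
Lemma~\ref{lem:path} applies to every \(y\in\widehat K\) and every \(h\), with
\(U=\{1+o(1)\}D/k\) and \(V^2=\{121+o(1)\}n\|h\|_\lambda^2\).  Hence
\(\hW^{\rm rp}(h)\le\{11+o(1)\}w(D/n)\|h\|_\lambda\) for every \(h\).
\end{proof}

\section{A Single Ridge Ellipsoid}
\label{supp:one-ridge}

\begin{proof}[Proof of Proposition~\ref{prop:one-ridge}]
Let \(d=\lfloor D\rfloor\), and take orthonormal vectors \(e_1,\ldots,e_d\).
Let \(\Sigma\) be \(\tau\) times the projection onto the span of
\(e_1,\ldots,e_{d-1}\).  On that span, \(S=\tau A\) and
\(\sqrt n(\Xb-\mu)=\sqrt\tau Z\).  Here \(A\) is a standard Wishart matrix with
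\(n-1\) degrees of freedom, and \(Z\) is an independent standard normal vector.
Let \(a>0\) be the least eigenvalue of \(A\), and put
\(t:=\widehat\kappa/\tau\).  Coverage implies
\[
 \widehat r^{\,2}\ge Z^\top(A+tI)^{-1}Z\ge\frac{Z^\top A^{-1}Z}{1+t/a}.
\]
For \(h:=\tau^{-1/2}e_1+\tau^{-1/4}e_d\), we have
\(\ip h{(S+\widehat\kappa I)h}\ge A_{11}+t\sqrt\tau\).  On
\(\cC\cap\{\sqrt\tau\ge A_{11}/a\}\), it follows that
\[
 \hW(h)^2\ge\frac{A_{11}}n\,Z^\top A^{-1}Z.
\]
Let \(\tau\to\infty\) with \(n\) fixed.  Then \(\|h\|_\lambda\to1\), so
\eqref{eq:criterion} gives
\[
 \Pr\Bigl\{\frac{A_{11}}n\,Z^\top A^{-1}Z\le W_n^2\Bigr\}\ge1-\alpha.
\]
Finally, \(A_{11}\sim\chi_{n-1}^2\), and \(Z^\top A^{-1}Z\) is distributed as
\(\chi_{d-1}^2/\chi_{n-d+1}^2\) with independent numerator and denominator
\cite[Chapter~3]{muirhead}.  Under \eqref{eq:regime}, the random variable in
the last display is \(\{1+o_p(1)\}D/(n-D)\).
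\end{proof}

\begin{thebibliography}{99}\small

\bibitem{song}
M.~Song (2026).  Cross-calibrated confidence fields for local risk updates.
arXiv preprint, June 2026.

\bibitem{hotelling}
H.~Hotelling (1931).  The generalization of Student's ratio.
\emph{Ann. Math. Statist.} \textbf{2}, 360--378.

\bibitem{roybose}
S.~N. Roy and R.~C. Bose (1953).  Simultaneous confidence interval
estimation.  \emph{Ann. Math. Statist.} \textbf{24}, 513--536.

\bibitem{chen}
L.~S. Chen, D.~Paul, R.~L. Prentice and P.~Wang (2011).  A regularized
Hotelling's \(T^2\) test for pathway analysis in proteomic studies.
\emph{J. Amer. Statist. Assoc.} \textbf{106}, 1345--1360.

\bibitem{li}
H.~Li, A.~Aue, D.~Paul, J.~Peng and P.~Wang (2020).  An adaptable
generalization of Hotelling's \(T^2\) test in high dimension.
\emph{Ann. Statist.} \textbf{48}, 1815--1847.  arXiv:1609.08725.

\bibitem{issouani}
E.~M. Issouani, P.~Bertail and E.~Gautherat (2024).  Exponential bounds for
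regularized Hotelling's \(T^2\) statistic in high dimension.
\emph{J. Multivariate Anal.} \textbf{203}.

\bibitem{ramdas}
A.~Ramdas and D.~Martinez-Taboada (2026).  Gaussian-efficient nonasymptotic
confidence sets for unbounded means.  arXiv:2610.42058.

\bibitem{coordinates}
Optimal widths of simultaneous confidence intervals for high-dimensional
means.  Preprint, arXiv:2612.47154.

\bibitem{bondar}
J.~V. Bondar and P.~Milnes (1981).  Amenability: a survey for statistical
applications of Hunt--Stein and related conditions on groups.
\emph{Z. Wahrsch. Verw. Gebiete} \textbf{57}, 103--128.

\bibitem{jamesstein}
W.~James and C.~Stein (1961).  Estimation with quadratic loss.
\emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} \textbf{1},
361--379.

\bibitem{eaton}
M.~L. Eaton and W.~D. Sudderth (1998).  A new predictive distribution for
normal multivariate linear models.  \emph{Sankhy\=a Ser. A} \textbf{60},
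363--382.

\bibitem{hooper}
P.~M. Hooper (1982).  Invariant confidence sets with smallest expected
measure.  \emph{Ann. Statist.} \textbf{10}, 1283--1294.

\bibitem{ledoux}
M.~Ledoux (2001).  \emph{The Concentration of Measure Phenomenon}.
American Mathematical Society.

\bibitem{muirhead}
R.~J. Muirhead (1982).  \emph{Aspects of Multivariate Statistical Theory}.
Wiley.

\bibitem{hajek}
J.~H\'ajek and A.~R\'enyi (1955).  Generalization of an inequality of
Kolmogorov.  \emph{Acta Math. Acad. Sci. Hungar.} \textbf{6}, 281--283.

\bibitem{mp}
V.~A. Marchenko and L.~A. Pastur (1967).  Distribution of eigenvalues for
some sets of random matrices.  \emph{Math. USSR-Sb.} \textbf{1}, 457--483.

\bibitem{hmt}
N.~Halko, P.-G. Martinsson and J.~A. Tropp (2011).  Finding structure with
randomness: probabilistic algorithms for constructing approximate matrix
decompositions.  \emph{SIAM Rev.} \textbf{53}, 217--288.

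\end{thebibliography}
\end{document}
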